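# Sparsify to Accelerate: Achieving a Noise-Free Linear Speedup with Compressed Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression in federated learning (FL) is usually seen as trading extra rounds for shorter messages. We ask whether it can save rounds. We take the CFedAvg algorithm of Yang, Liu and Bentley, with constant learning rates and no momentum term, and choose only which entries each worker withholds.

With condition number $\kappa$, the optimization error of uncompressed FedAvg decays with time constant $\Theta(\kappa)$, whatever the number $m$ of workers. We show that if the workers report in rotation within teams of suitably unequal sizes, this time constant becomes $\mathcal O(\kappa\log^3 m/m+\sqrt{\kappa\log\kappa})$ on all smooth strongly convex objectives. For quadratics with a common Hessian, a second schedule attains $\mathcal O(\kappa/m+\sqrt\kappa)$, and its averaged iterates converge exactly even when the local minimizers differ. No sparsifier, adaptive or not, improves on the order $\kappa/m+\sqrt\kappa$. For arbitrarily different convex local losses, a variant of random dropping attains $\mathcal O(\kappa/m^{1/4}+\sqrt\kappa)$.

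## 1 Introduction

In FL, workers repeatedly send model updates to a server over slow links. The CFedAvg algorithm [1] shortens these messages with a compressor. Each worker keeps the unsent part of its update in an error memory and adds it to its next message.

Analyses of such methods aim to show that compression does little harm. They obtain a *linear speedup* in the number of workers, but only in the statistical term, where it comes from averaging gradient noise. The noise-free term is at best that of uncompressed training.

Yang, Liu and Bentley also made an observation that their theory does not cover: some of their compressed runs were more stable than the uncompressed ones [1, Section 5]. A more stable method might tolerate a larger global learning rate. This suggests a question:

*Can withholding information make FedAvg converge in fewer rounds, and how large can the gain be with $m$ workers?*

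The gain can be linear in $m$, and no larger. We measure it by the *time constant*, the number of rounds in which the term due to the initial error shrinks by a constant factor. Our contributions are as follows.

- We give a deterministic, periodic schedule with time constant $\mathcal O(\kappa\log^3m/m+\sqrt{\kappa\log\kappa})$ on all smooth strongly convex objectives. The analysis allows gradient noise, local steps and bounded heterogeneity.
- For quadratics with a common Hessian, we remove the logarithms and the error floor caused by heterogeneity.
- For arbitrarily different convex local losses, we show that sending each randomly selected coordinate in two consecutive rounds makes CFedAvg a perturbed Nesterov method.
- We prove that every sparsifier needs $\Omega(\kappa/m+\sqrt\kappa)$ rounds. This includes Top-$k$, thresholding and random dropping.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the sparsifiers and results, and Section 5 concludes. Full proofs are in the appendix.

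## 2 Related work

**Error Feedback:** The standard strongly convex bounds have time constant $\mathcal O(\kappa/\delta)$, where $\delta\le1$ is the contraction parameter of the compressor [2, 3]. Berg Thomsen, Taylor and Dieuleveut [4] give tight rates for the worst contractive compressor, and these do not depend on $m$. They also show that classical error feedback can cycle when the local minimizers differ. The guarantee of EF-BV [5] improves with $m$ but never falls below order $\kappa$. We study the best sparsifier instead of the worst. To our knowledge, no earlier analysis gives unmodified error feedback with a sparsifier a time constant of $o(\kappa)$.

**Acceleration:** Accelerated compressed methods use explicit momentum [6, 7, 8]; the last of these also uses masks that are correlated in time. Varying the step size accelerates gradient descent to $\sqrt\kappa$ on quadratics (see [9]) and to about $\kappa^{0.79}$ on strongly convex functions [10]. The closest idea to ours is that of Mitliagkas et al. [11], who showed that geometrically distributed staleness acts like momentum on the *expected* iterate. Our delays also act as implicit momentum. We bound the actual error, go beyond quadratics, and determine how many workers are needed.

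**Borrowed Tools:** Lemma 1 is a quantitative relative of a result of Belov and Konyagin [12] on nonnegative cosine polynomials with monotone integer coefficients, where the same $\log^3$ appears. Theorem 1 combines the positive-kernel energy method for Volterra equations [13] with the weighted off-by-one inequality of [14]. The doubling identity for Chebyshev polynomials also underlies fractal step-size schedules [9]. Theorem 3 uses the linear coupling form of Nesterov's method [15] and a leave-one-out computation familiar from stability theory [16]. The $\sqrt\kappa$ part of Theorem 4 is Nesterov's construction [17].

## 3 System Model, Problem Formulation, and Preliminaries

### 3.1 System Model and Problem Formulation

A server and $m$ workers minimize
$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d .$$
Worker $i$ can compute stochastic gradients of $F_i$. We write $x_*$ for the minimizer of $f$ and $f_*=f(x_*)$.

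### 3.2 Sparsifiers

In [1], a compressor $\mathcal C$ has signal-to-noise (SNR) threshold $\gamma\ge1$ if $\mathbb E\|\mathcal C(v)-v\|^2\le\|v\|^2/\gamma$. A compressor that may rescale can simply encode momentum: $\mathcal C(v)=pv$ turns error feedback into the heavy-ball method and saves no bits. We therefore allow a compressor only to keep or withhold entries.

**Definition 1 (Sparsifier).** A *sparsifier* is any rule that chooses, for each worker $i$ and round $t$, a diagonal $0/1$ matrix $B_t^i$ by which the outgoing vector is multiplied. The rule may be random and may depend on the data and on the whole history. It is *oblivious* if the masks are drawn without reference to the problem or the iterates.

Every sparsifier meets the SNR constraint with $\gamma=1$. Our two deterministic schedules have no larger threshold, since workers are sometimes silent. Our random sparsifier has $\gamma=1/(1-p)>1$ conditionally on the past.

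## 4 CFedAvg with Scheduled Sparsification

### 4.1 The Algorithmic Framework

**Algorithm 1 (CFedAvg [1]).** Start from $x_0$ with $e_0^i=0$. In round $t=0,1,\dots$:

1. *Local Computation:* Worker $i$ takes $K$ SGD steps with learning rate $\eta_L$ from $x^i_{t,0}=x_t$ and sets $\Delta_t^i=x_{t,K}^i-x_t$.
2. *Compression:* It forms $r_t^i=e_t^i+\Delta_t^i$ and sends $B_t^ir_t^i$.
3. *Error Feedback:* It stores $e_{t+1}^i=(I-B_t^i)r_t^i$.
4. *Global Update:* The server broadcasts $x_{t+1}=x_t+\frac\eta m\sum_iB_t^ir_t^i$.

Both learning rates are constant. We call $h=\eta\eta_LK$ the effective learning rate. We use three sparsifiers.

**Rotating teams.** Take integers $k_1,\dots,k_n\ge0$ with $\sum_j(k_j+1)=m$. For each $j$, form one team of $k_j$ workers (possibly empty) and one team of a single worker. In a team of size $k$, member $a\in\{0,\dots,k-1\}$ uses $B=I$ when $t\equiv a\pmod k$, and $B=0$ otherwise.

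**Doubling.** Take integers $1\le m_0\le\dots\le m_J=m$. In round $t$, let $j\le J$ be maximal with $2^j\mid t+1$. Workers $1,\dots,m_j$ use $B=I$ and the others use $B=0$.

**Repeated dropping.** Let $D_t^i$, $t\ge-1$, be independent diagonal matrices with independent Bernoulli$(p)$ entries. Use $B_t^i=D_t^i+(I-D_t^i)D_{t-1}^i$. This is the random dropping of [1], except that a selected coordinate is also sent in the following round.

### 4.2 Main Theoretical Results

**Assumption 1 (Smoothness and Convexity).** Each $\nabla F_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 2 (Local Noise).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma_L^2$.

**Assumption 3 (Bounded Heterogeneity).** $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

Apart from strong convexity, these are the assumptions of [1]. The following lemma supplies the team sizes.

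**Lemma 1 (Team Sizes).** *There is an absolute constant $C_0$ with the following property. Let $N=2^J$ with $J\ge1$, and let $m\ge C_0NJ^2$. Then there are $k_1,\dots,k_n\in\{0,\dots,N-1\}$ with $\sum_j(k_j+1)=m$ and $n\le52Jm/N$ such that*
$$\sum_{j=1}^n\sum_{l=0}^{k_j}\cos l\omega\ \ge\ \frac{m}{256N}\,\Gamma(\omega),\qquad\Gamma(\omega):=\min\Big\{N,\frac{\pi}{|\omega|}\Big\},\quad|\omega|\le\pi.$$

**1) Rotating Teams (General Strongly Convex Objectives):**

**Theorem 1 (Convergence with Rotating Teams).** *There are absolute constants $c,C>0$ such that the following holds under Assumptions 1–3. Use the teams of Lemma 1, and let*
$$hL\le\frac N{52J},\qquad\rho=c\min\Big\{h\mu,\frac1N\Big\},\qquad\eta_L\le\frac{\rho}{KL\sqrt m}.$$
*With $w_t=e^{2\rho t}$ and $W=\sum_{t=0}^Tw_t$,*
$$\frac1W\sum_{t=0}^Tw_t\,\mathbb E[f(x_t)-f_*]\le\frac CW\Big(\frac{\|x_0-x_*\|^2}h+N\big(f(x_0)-f_*\big)\Big)+C\Phi,$$
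*where $\Phi=h(1+NhL)\dfrac{\sigma_L^2}{mK}+hN^2\sigma_G^2$.*

One chooses $h$ first, then $\eta_L$, then $\eta$. For $K=1$ only $h$ matters, so the condition on $\eta_L$ is no restriction.

**Corollary 1 (Near-Linear Speedup).** *Let $\kappa\ge4$ and $m\ge2C_0$. Take the largest $N=2^J$ with $C_0NJ^2\le m$ and $N^2\le\kappa\log_2\kappa$, and set $hL=N/(52J)$. Then*
$$\frac1\rho=\mathcal O\Big(\frac{\kappa\log^3m}{m}+\sqrt{\kappa\log\kappa}\Big).$$
*If $\sigma_L=\sigma_G=0$ and $0<\epsilon<1$, then $\|x_T-x_*\|^2\le\epsilon\|x_0-x_*\|^2$ after $T=\mathcal O(\rho^{-1}\log(\kappa/\epsilon))$ rounds.*

**Remark 1 (Comparison with FedAvg without Compression).** For $K=1$, uncompressed FedAvg can diverge as soon as $hL>2$. Rotating teams are stable with $hL$ of order $m/\log^3m$, while only $\mathcal O(\log^3m)$ workers transmit per round.

**Remark 2 (The Error Floor).** A larger step raises the floor $\Phi$. Suppose $\sigma_G=0$ and put $S=\sigma_L^2/(\mu mK\epsilon)$. For each admissible $N$, tuning $h$ makes the bound at most $\epsilon$ within $\tilde{\mathcal O}(\kappa/N+N+S+\sqrt{\kappa NS})$ rounds. The usual uncompressed bound is $\tilde{\mathcal O}(\kappa+S)$. Under strong heterogeneity $\Phi$ is large, and the next two theorems address that case.

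**2) Doubling (Quadratics with Different Local Minimizers):**

For $\eta_L\le1/L$, define
$$\phi(s)=1-(1-\eta_Ls)^K,\qquad\Lambda=\phi(L),\qquad\kappa_K=\phi(L)/\phi(\mu).$$
Here $\kappa_K\le\kappa$ is the condition number left after the local steps. It equals $\kappa$ if $K=1$, and it is at least $15\kappa/16$ under the condition $\eta_L\le1/(8LK)$ of [1]. For any $\eta$, the worst-case contraction factor of uncompressed FedAvg is at least $(\kappa_K-1)/(\kappa_K+1)$.

**Theorem 2 (Linear Speedup).** *Let $F_i(x)=\frac12x^\top Hx-b_i^\top x$ with $\mu I\preceq H\preceq LI$, under Assumption 3 and with exact gradients. Let $N=2^J$ be the largest power of two not exceeding $\min\{m,\sqrt{\kappa_K}\}$. Use doubling with*
$$m_J=m,\qquad m_j=\Big\lceil\frac{m_{j+1}}{2-4^{j+1}/\kappa_K}\Big\rceil,\qquad\eta=\frac m{m_0\Lambda}.$$
*Then the epoch averages $\bar x_k=\frac1N\sum_{t=kN}^{(k+1)N-1}x_t$ satisfy*
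$$\|\bar x_k-x_*\|\le\Big(1-\frac{N^2}{11\kappa_K}\Big)^k\Big(\|x_0-x_*\|+\frac{\sigma_G}\mu\Big).$$
*If $\sigma_G=0$, the same bound holds for $x_{kN}$. The time constant is therefore $\mathcal O(\kappa_K/m+\sqrt{\kappa_K})$.*

**Remark 3 (Two Workers).** Let $F_1=F_2=\lambda x^2/2$, $K=1$ and $u=h\lambda/2$. Suppose worker 2 reports only every second round. Then $x_1=(1-u)x_0$ and $x_2=(1-4u+2u^2)x_0$. The last factor is the second Chebyshev polynomial evaluated at $1-u$. The iterates stay bounded for $h\lambda\le4$, twice the uncompressed range.

**3) Repeated Dropping (Arbitrary Convex Local Losses):**

The next result does not use Assumption 3. Let $\zeta^2=\frac1m\sum_i\|\nabla F_i(x_*)\|^2$.

**Theorem 3 (Convergence with Repeated Dropping).** *There are absolute constants $c,C>0$ such that the following holds. Suppose Assumptions 1 and 2 hold, each $F_i$ is convex, and $K=1$. Let $0<p\le1/8$, $hL\le c\min\{1/p,mp^3\}$ and $\rho=\frac15\min\{p,h\mu\}$. Then*
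$$\mathbb E\|x_T-x_*\|^2\le\frac{(1-\rho)^T}{p^2}\|x_0-x_*\|^2+\frac{Ch^2(\zeta^2+p\sigma_L^2)}{mp^3\rho}.$$
*For $p=\frac18\max\{m^{-1/4},\kappa^{-1/2}\}$ and the largest allowed $h$, we have $1/\rho=\mathcal O(\kappa/m^{1/4}+\sqrt\kappa)$.*

The floor vanishes for exact gradients and a shared minimizer, which is the setting in which [4] analyzes classical error feedback.

**4) A Lower Bound for All Sparsifiers:**

**Theorem 4 (Optimality).** *Fix $m$, $K$, $\eta>0$ and $\eta_L\le1/L$ with $\kappa_K\ge2$, and fix any sparsifier. Let $d\ge2T\ge2$ and $0<\epsilon\le1/4$. Suppose that*
$$\mathbb E\|x_T-x_*\|^2\le\epsilon\|x_0-x_*\|^2$$
*for every $x_0$ whenever all workers have exact gradients of one quadratic with Hessian between $\mu I$ and $LI$. Then, for an absolute constant $c>0$,*
$$T\ge c\Big(\frac{\kappa_K}m+\sqrt{\kappa_K}\log\frac1\epsilon\Big).$$
*If the sparsifier is oblivious, then $T\ge c\,(\kappa_K/m+\sqrt{\kappa_K})\log(1/\epsilon)$.*

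On this class, Theorem 2 is optimal up to a constant among oblivious sparsifiers, and among all sparsifiers at constant accuracy. Corollary 1 is optimal up to logarithmic factors.

### 4.3 Proof of the Main Results

We outline the arguments here and prove them in the appendix.

A rotating team of size $k$ delivers the sum of the last $k$ gradients in every round. The total decrease of $f$ is therefore controlled by a Toeplitz quadratic form in the gradient sequence. For one team, its symbol is essentially a Dirichlet kernel and changes sign. Spreading the team sizes over all scales makes the summed symbol positive (Lemma 1). The resulting decrease pays for the gap between $x_t$ and the usual virtual iterate, which moves with the full step $h$.

Under doubling, each level maps a residual polynomial $\pi$ to approximately $2\pi^2-1$. This builds a damped Chebyshev polynomial.

The lower bound is arithmetic. On a scalar quadratic, $x_t/x_0$ is a polynomial with integer coefficients in the step size of a single worker. If that step equals 2, then $x_t/x_0$ is always odd, whatever the sparsifier does.

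## 5 Conclusion

We showed that the choice of what to withhold is enough to accelerate CFedAvg. The optimal gain is linear in the number of workers until the $\sqrt\kappa$ barrier is reached. This holds up to constants on common-Hessian quadratics and up to logarithms for general strongly convex objectives.

The results are theoretical and concern what sparsification alone can do. They do not improve on the round complexity of explicit momentum. For arbitrarily different convex losses with a shared minimizer, the best speedup with exact convergence lies between $m^{1/4}$ and $m$, and we leave it open.

## Appendix: Proofs

The letter $C$ denotes absolute constants that may change from line to line and do not depend on the small constant $c$. Unless stated otherwise, we translate so that $x_*=0$ and $f_*=0$. We write $g_t=\nabla f(x_t)$.

### A.1 Proof of Lemma 1

A *layer* consists of $J+1$ independent integers, one uniform on $\{0,\dots,M-1\}$ for each $M\in\{1,2,4,\dots,N\}$. Draw an infinite sequence of independent layers. Let $S_D(\omega)$ be the sum of $\sin((k+\frac12)\omega)$ over all integers $k$ in the first $D$ layers.

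For $k$ uniform on $\{0,\dots,M-1\}$ and $0<\omega\le\pi$, Fejér's identity gives
$$\mathbb E\sin\big((k+\tfrac12)\omega\big)=\frac{\sin^2(M\omega/2)}{M\sin(\omega/2)}\ge0.$$
If $\omega\in\mathcal I:=[\pi/(2N),\pi]$, one of the scales has $M\omega\in[\pi/2,\pi]$, and its term is at least $1/\pi$. Hence $\mathbb ES_D(\omega)\ge D/\pi$. Since $1/\pi-1/4>1/15$, Hoeffding's inequality yields
$$\mathbb P\big(S_D(\omega)\le D/4\big)\le e^{-D/(900J)}.$$

Take a $1/(16N)$-net of $\mathcal I$ with at most $51N$ points, and let $D_0=\lfloor m/(2N)\rfloor$. For large $C_0$, we have $D_0\ge m/(4N)\ge C_0J^2/4\ge32$ and
$$51N\sum_{D\ge D_0}e^{-D/(900J)}<1.$$
We may therefore fix layers such that $S_D>D/4$ on the net for every $D\ge D_0$. Since $|S_D'|\le2ND$, it follows that $S_D\ge D/8$ on $\mathcal I$.

Charge $k+1$ workers to each integer $k$. A layer costs fewer than $2N$ workers. Let $D\ge D_0$ be the largest number of initial layers whose total cost is at most $m$. Fewer than $2N$ workers remain, and at most two more integers from $\{0,\dots,N-1\}$ use them exactly. This defines $k_1,\dots,k_n$.

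Put $S(\omega)=\sum_j\sin((k_j+\frac12)\omega)$. On $\mathcal I$,
$$S\ge D/8-2\ge D/16\ge m/(64N).$$
For $0<\omega\le\pi/(2N)$, every angle is at most $\pi/2$, so
$$S(\omega)\ge\frac{2\omega}\pi\sum_j\big(k_j+\tfrac12\big)\ge\frac{m\omega}\pi.$$
The claimed inequality follows from these two bounds, evenness, continuity at $0$, and
$$\sum_j\sum_{l=0}^{k_j}\cos l\omega=\frac n2+\frac{S(\omega)}{2\sin(\omega/2)}\ge\frac{S(\omega)}\omega\qquad(0<\omega\le\pi).$$
Finally, $D/16\le S(\pi/(2N))\le\pi m/(2N)$. Thus $n\le2JD+2\le52Jm/N$. ∎

### A.2 Proof of Theorem 1

Assume $c\le1/1024$. Write $[\psi]=\sum_{t=0}^Tw_t\mathbb E\psi_t$ for a sequence $\psi_t$, and $[f]$ for the sequence $f(x_t)$. Put $\sigma^2=\sigma_L^2/(mK)$. Vectors with a negative time index are zero.

**Step 1: The recursion.** Decompose $\eta\Delta_s^i=-h(g_s+\nu_s^i+\delta_s^i+\beta_s^i)$. Here $\nu_s^i$ is the average of the $K$ gradient noises, and
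$$\delta_s^i=\nabla F_i(x_s)-g_s,\qquad\beta_s^i=\frac1K\sum_{k<K}\big(\nabla F_i(x_{s,k}^i)-\nabla F_i(x_s)\big).$$
Say that the pair $(i,s)$ is *delivered* in the first round $t\ge s$ in which worker $i$ transmits. At most $m$ pairs are delivered per round, and always $t-s<N$.

Let $\nu_t,\delta_t,\beta_t$ be $1/m$ times the sums of $\nu_s^i,\delta_s^i,\beta_s^i$ over the pairs delivered in round $t$. Then
$$x_{t+1}=x_t-\frac hm\sum_{j=1}^n\Big(g_t+\sum_{l=0}^{k_j-1}g_{t-l}\Big)-h(\nu_t+\delta_t+\beta_t).\tag{1}$$

Let $\mathcal F_t$ be generated by the samples of all pairs delivered before round $t$. The vectors $x_0,\dots,x_t$ and $\delta_t$ are $\mathcal F_t$-measurable. The samples of the pairs delivered in round $t$ are independent of $\mathcal F_t$ and of each other. Hence
$$\mathbb E[\nu_t\mid\mathcal F_t]=0,\qquad\mathbb E\|\nu_t\|^2\le\sigma^2,\qquad\|\delta_t\|\le\sigma_G.$$

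We use the local drift bound of [18], restated in the appendix of [1]. For $\eta_L\le1/(8LK)$ and $k<K$, it says that
$$\mathbb E\|x_{s,k}^i-x_s\|^2\le5K\eta_L^2(\sigma_L^2+6K\sigma_G^2)+30K^2\eta_L^2\,\mathbb E\|g_s\|^2.$$
Each pair is delivered once, with $w_t\le e^2w_s$, and $(KL\eta_L)^2\le\rho^2/m$. By Cauchy–Schwarz,
$$[\|\beta\|^2]\le C\rho^2\big([\|g\|^2]+W(\sigma_G^2+\sigma^2)\big).\tag{2}$$

Define $z_0=x_0$ and $z_{t+1}=z_t-h(g_t+\nu_t+\beta_t)$, so that $z_t$ is $\mathcal F_t$-measurable. Comparing increments with (1) gives $x_t-z_t=a_t+b_t$, where
$$a_t=\frac hm\sum_j\sum_{l=1}^{k_j}(k_j-l)g_{t-l},\qquad b_t=-h\sum_{s<t}\delta_s.$$
Since $\sum_i\delta_s^i=0$, the vector $b_t$ equals $h/m$ times the sum of $\delta_s^i$ over the pairs with $s<t$ not yet delivered. Therefore $\|b_t\|\le hN\sigma_G$.

**Step 2: Fourier estimates.** Set
$$\hat g(\omega)=\sum_{t=0}^Te^{(\rho+\mathrm i\omega)t}g_t,\qquad\mathcal E=\frac1{2\pi}\,\mathbb E\int_{-\pi}^\pi\Gamma(\omega)\|\hat g(\omega)\|^2d\omega.$$
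For real coefficients $c_l$, $l\ge0$, let $Q(\omega)=\sum_lc_le^{(\rho+\mathrm i\omega)l}$. Parseval's identity gives
$$\sum_{t=0}^Tw_t\Big\langle g_t,\sum_lc_lg_{t-l}\Big\rangle=\frac1{2\pi}\int\operatorname{Re}Q\,\|\hat g\|^2,\qquad\sum_{t=0}^Tw_t\Big\|\sum_lc_lg_{t-l}\Big\|^2\le\frac1{2\pi}\int|Q|^2\|\hat g\|^2.$$

By Abel summation, a monotone sequence of at most $N$ numbers $\psi_l\in[0,M]$ satisfies $|\sum_l\psi_le^{\mathrm il\omega}|\le M\Gamma(\omega)$. Apply this to $\psi_l=e^{\rho l}-1\le2\rho k_j$ for $0\le l\le k_j$. With Lemma 1, this yields
$$\operatorname{Re}\sum_j\sum_{l=0}^{k_j}e^{(\rho+\mathrm i\omega)l}\ge\Big(\frac m{256N}-2\rho m\Big)\Gamma\ge\frac m{512N}\Gamma.\tag{3}$$
Next apply it to $(k_j-l)e^{\rho l}\le k_j$, which decreases in $l$ because $\rho k_j\le1$. The symbol of $a_t$ then has modulus at most $h\Gamma$. Since $1\le\Gamma\le N$,
$$[\|g\|^2]\le\mathcal E,\qquad[\langle g,a\rangle]\le h\mathcal E,\qquad[\|a\|^2]\le h^2N\mathcal E.\tag{4}$$

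**Step 3: Bounding $\mathcal E$.** Let $L'=m/(hn)$. Lemma 1 and the condition on $h$ give $L'\ge L$. Define
$$\varphi_t=f(x_t)-\frac{\|g_t\|^2}{2L'}\in[0,f(x_t)],\qquad\varphi_{-1}=2f(x_0).$$
Since $f$ is convex and $L'$-smooth,
$$f(x_t)-f(x_{t-1})\le\langle g_t,x_t-x_{t-1}\rangle-\frac{\|g_t-g_{t-1}\|^2}{2L'}.$$
Equivalently, $\varphi_t-\varphi_{t-1}\le\langle g_t,x_t-x_{t-1}\rangle-\frac{hn}m\langle g_t,g_t-g_{t-1}\rangle$.

Substitute (1). The single-worker teams cancel the term $\frac{hn}m\langle g_t,g_{t-1}\rangle$, leaving
$$\varphi_t-\varphi_{t-1}\le-\frac hm\sum_j\sum_{l=0}^{k_j}\langle g_t,g_{t-l}\rangle-h\langle g_t,\nu_{t-1}+\delta_{t-1}+\beta_{t-1}\rangle.\tag{5}$$
This also holds for $t=0$, because $\|g_0\|^2\le2L'f(x_0)$.

The vector $x_t+h(\nu_{t-1}+\beta_{t-1})$ is $\mathcal F_{t-1}$-measurable, so the gradient at that point is uncorrelated with $\nu_{t-1}$. By smoothness,
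$$-h\,\mathbb E\langle g_t,\nu_{t-1}\rangle\le2h^2L\big(\sigma^2+\mathbb E\|\beta_{t-1}\|^2\big).$$
Young's inequality gives
$$-h\langle g_t,\delta_{t-1}+\beta_{t-1}\rangle\le\frac h{1024N}\|g_t\|^2+ChN\big(\sigma_G^2+\|\beta_{t-1}\|^2\big).$$
Summation by parts gives $\sum_tw_t\mathbb E(\varphi_t-\varphi_{t-1})\ge-2f(x_0)-4\rho[f]$.

Now sum (5) with weights $w_t$. Using (3), (4) and $hL\le N$, we obtain
$$\frac h{1024N}\mathcal E\le2f(x_0)+4\rho[f]+2h^2LW\sigma^2+ChN\big(W\sigma_G^2+[\|\beta\|^2]\big).$$
Multiply by $N$ and insert (2). Since $\rho N\le c$, the resulting multiple of $\mathcal E$ on the right is at most $Cc^2h\mathcal E$, which is absorbed for small $c$. Thus
$$h\mathcal E\le C\big(Nf(x_0)+c[f]+W\Phi\big).\tag{6}$$

**Step 4: The virtual iterate.** Expanding the square gives
$$\mathbb E\|z_{t+1}\|^2-\mathbb E\|z_t\|^2=\mathbb E\Big(-2h\langle g_t,x_t\rangle+2h\langle g_t,a_t+b_t\rangle-2h\langle z_t,\beta_t\rangle+h^2\|g_t+\nu_t+\beta_t\|^2\Big).$$
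We use the following three inequalities:

- $\langle g_t,x_t\rangle\ge f(x_t)+\frac\mu2\|x_t\|^2$;
- $2h\langle g_t,b_t\rangle\le h^2\|g_t\|^2+h^2N^2\sigma_G^2$;
- $-2h\langle z_t,\beta_t\rangle\le\rho\|z_t\|^2+h^2\|\beta_t\|^2/\rho$.

The weighted sum of the left side is at least $-\|x_0\|^2-2\rho[\|z\|^2]$. With (2) and (4), we get
$$2h[f]+h\mu[\|x\|^2]\le\|x_0\|^2+3\rho[\|z\|^2]+Ch^2\mathcal E+ChW\Phi.$$
Moreover, $[\|z\|^2]\le3\big([\|x\|^2]+h^2N\mathcal E+Wh^2N^2\sigma_G^2\big)$. Since $9\rho\le h\mu$ and $\rho N\le1$, it follows that
$$[f]\le\frac{\|x_0\|^2}{2h}+Ch\mathcal E+CW\Phi.$$
Insert (6), absorb $Cc[f]$ by taking $c$ small, and divide by $W$. ∎

**Proof of Corollary 1.** We have $1/\rho=\mathcal O(\kappa J/N+N)$ and $N\le\sqrt{\kappa\log_2\kappa}\le\kappa$. By maximality of $N$, either $m<2C_0N(J+1)^2$ or $4N^2>\kappa\log_2\kappa$. In the first case, $J/N=\mathcal O(\log^3m/m)$. In the second, $\kappa J/N\le2\sqrt{\kappa\log_2\kappa}$.

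If $\Phi=0$, keep only the term $t=T$ in Theorem 1. Strong convexity and $1/h\le26L$ then give $\|x_T\|^2\le C\kappa Ne^{-2\rho T}\|x_0\|^2$. ∎

### A.3 Proof of Theorem 2

Let $A=\phi(H)$, $U=\eta A/m$ and $\bar b=\frac1m\sum_ib_i$. Then
$$\Delta_t^i=-Ax_t+u_i,\qquad u_i=AH^{-1}(b_i-\bar b),\qquad\sum_iu_i=0.$$
Concavity of $\phi$ gives $\|u_i\|\le\phi(\mu)\sigma_G/\mu$.

**Blocks.** A level-$j$ block consists of $2^j$ consecutive rounds starting at a multiple of $2^j$. We claim that for $j\le J$, the iterates in such a block sum to $S_jx+v_j$, where $x$ is its first iterate. Here $S_j$ is a polynomial in $U$, and neither $S_j$ nor $v_j$ depends on the block. Clearly $S_0=I$ and $v_0=0$.

Consider a level-$(j+1)$ block. During its first half, only workers $1,\dots,m_j$ transmit, and their memories are empty at the beginning and end of that half. The second half therefore starts at
$$x-m_jU(S_jx+v_j)+2^j\tilde u_j,\qquad\tilde u_j=\frac\eta m\sum_{i\le m_j}u_i.$$
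Put $X_j=m_jUS_j$ and $\theta_j=m_{j+1}/m_j$. Adding the two halves proves the claim, with
$$S_{j+1}=(2I-X_j)S_j,\qquad v_{j+1}=(2I-X_j)v_j+2^jS_j\tilde u_j,\qquad X_{j+1}=\theta_jX_j(2I-X_j).\tag{7}$$

**Spectrum.** Let $\tau_j=4^j/\kappa_K\le1$. By construction, $1\le\theta_j\le2-\tau_{j+1}$. Define $\alpha_0=1/\kappa_K$ and $\alpha_{j+1}=\theta_j\alpha_j(2-\alpha_j)$, so that $\alpha_j\le\tau_j$.

The spectrum of $X_0=A/\Lambda$ lies in $[\alpha_0,1]$. If that of $X_j$ lies in $[\alpha_j,2-\alpha_j]$, then by (7) that of $X_{j+1}$ lies in $[\alpha_{j+1},\theta_j]\subseteq[\alpha_{j+1},2-\alpha_{j+1}]$. Hence $\|I-X_J\|\le1-\alpha_J$.

We have $\prod_{j=1}^J(1-\tau_j/2)\ge1-\frac12\sum_{j=1}^J\tau_j\ge1/3$. Unrolling $m_j\le m_{j+1}/(2-\tau_{j+1})+1$ therefore gives $m_0\le3(m/N+2)\le9m/N$. Also $\sum_{j<J}\alpha_j/2\le1/6$. Consequently,
$$\alpha_J=\frac1{\kappa_K}\cdot\frac m{m_0}\cdot N\prod_{j<J}\Big(1-\frac{\alpha_j}2\Big)\ge\frac{5N^2}{54\kappa_K}\ge\frac{N^2}{11\kappa_K}.$$

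**Epochs.** All memories are empty at multiples of $N$, and $\sum_iu_i=0$. Thus $x_{(k+1)N}=x_{kN}-mUN\bar x_k$. Combining this with $N\bar x_k=S_Jx_{kN}+v_J$ gives
$$\bar x_{k+1}=(I-X_J)\bar x_k.$$
By (7), $\|S_j\|\le2^j$ and $\|v_j\|\le\frac124^j\eta\max_i\|u_i\|$. Since $\eta\Lambda=m/m_0\le N$,
$$\|\bar x_0\|\le\|x_0\|+\frac{N^2\sigma_G}{2\kappa_K\mu}\le\|x_0\|+\frac{\sigma_G}\mu.$$
If $\sigma_G=0$, then $v_J=0$ and $x_{kN}=(I-X_J)^kx_0$. The time constant is at most $11\kappa_K/N$, and $2N>\min\{m,\sqrt{\kappa_K}\}$. ∎

### A.4 Proof of Theorem 3

Assume $c\le1/8$, so that $phL\le1/8$ and $(hL)^2\le m$. Write $q=1-p$, and let $\operatorname{avg}$ denote the average over workers. Let $\nu_t^i$ be the gradient noise and $\nu_t=\operatorname{avg}\nu_t^i$. Define
$$P_t^i=\eta r_t^i,\quad E_t^i=(I-D_t^i)D_{t-1}^i,\quad\Pi_t=\operatorname{avg}\mathbb E\|P_t^i\|^2,\quad G_t=\operatorname{avg}\mathbb E\|\nabla F_i(x_t)\|^2,$$
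with $\Pi_{-1}=0$. Convexity and smoothness of the $F_i$ give $G_t\le4L\,\mathbb Ef(x_t)+2\zeta^2$. Since $\mathbb E\|\eta e_t^i\|^2\le q\,\mathbb E\|P_{t-1}^i\|^2$, Young's inequality gives
$$\Pi_t\le(1-p/2)\Pi_{t-1}+R_t,\qquad R_t:=3h^2G_t/p+h^2\sigma_L^2.\tag{8}$$

**Step 1: Nesterov form.** Let $z_t=x_t+\eta\operatorname{avg}e_t^i$ and $y_0=x_0$. A coordinate that has just been sent has empty memory, so $E_t^ie_t^i=0$. The algorithm can therefore be written as
$$z_{t+1}=z_t-h(g_t+\nu_t),\qquad y_{t+1}:=x_t-phg_t+\xi_t/q,\qquad x_{t+1}=qy_{t+1}+pz_{t+1},$$
where
$$\xi_t=\operatorname{avg}(D_t^i-pI)P_t^i-h\operatorname{avg}E_t^i\nu_t^i-h\operatorname{avg}(E_t^i-pqI)\nabla F_i(x_t).$$

**Step 2: The perturbation.** By independence, the first two terms of $\xi_t$ have second moments at most $p\Pi_t/m$ and $ph^2\sigma_L^2/m$. The third needs care, because $x_t$ depends on $D_{t-1}^i$.

Condition on everything drawn before the masks $D_{t-1}^i$. Then $x_t$ is a fixed vector plus $\sum_k\psi_k$, where
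$$\psi_k=\tfrac1m(D_{t-1}^k-pI)(I-D_{t-2}^k)P_{t-1}^k.$$
For $t=0$, take $\psi_k=0$. Thus $\Omega:=\operatorname{avg}\mathbb E\|\psi_k\|^2\le p\Pi_{t-1}/m^2$. For $i\ne k$, put
$$Y_i=(E_t^i-pqI)\nabla F_i(x_t-\psi_i),\qquad Y_{ik}=(E_t^i-pqI)\nabla F_i(x_t-\psi_i-\psi_k).$$
Both have mean zero over $(D_{t-1}^i,D_t^i)$, and $Y_{ik}$ does not depend on $(D_{t-1}^k,D_t^k)$. Hence
$$\mathbb E\langle Y_i,Y_k\rangle=\mathbb E\langle Y_i-Y_{ik},Y_k-Y_{ki}\rangle\le\frac{L^2}2\,\mathbb E\big(\|\psi_i\|^2+\|\psi_k\|^2\big).$$
Also $\operatorname{avg}\mathbb E\|Y_i\|^2\le2p(G_t+L^2\Omega)$. So $\mathbb E\|\operatorname{avg}Y_i\|^2\le2pG_t/m+3L^2\Omega$.

Replacing $x_t-\psi_i$ by $x_t$ changes this average by a vector with second moment at most $L^2\Omega$. Using $(hL)^2\le m$ and (8), we conclude that
$$\mathbb E\|\xi_t\|^2\le\frac{Cp}m(\Pi_{t-1}+R_t).\tag{9}$$

**Step 3: Lyapunov function.** Let $v_t=z_t-x_t=\frac qp(x_t-y_t)$. Then $v_{t+1}=q(v_t-qhg_t-h\nu_t)-\xi_t$. We have
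$$\begin{aligned}
\mathbb E\|z_{t+1}\|^2&\le\mathbb E\big(\|z_t\|^2-2h\langle g_t,x_t+v_t\rangle+h^2\|g_t\|^2\big)+h^2\sigma_L^2/m,\\
\mathbb E\|v_{t+1}\|^2&\le\mathbb E\big(q\|v_t\|^2-2q^2h\langle g_t,v_t\rangle+h^2\|g_t\|^2+\|\xi_t\|^2/p\big)+h^2\sigma_L^2/m,\\
f(y_{t+1})&\le f(x_t)-\tfrac34ph\|g_t\|^2+3\|\xi_t\|^2/(ph).
\end{aligned}$$
The second line uses $\|qa+pb\|^2\le q\|a\|^2+p\|b\|^2$. The third uses smoothness, $phL\le1/8$ and Young's inequality. Convexity and strong convexity give
$$-\langle g_t,v_t\rangle\le\frac qp\big(f(y_t)-f(x_t)\big),\qquad\langle g_t,x_t\rangle\ge f(x_t)+\frac\mu2\|x_t\|^2.$$

Set $\beta=2hq(1+q^2)/p$ and $V_t=\|z_t\|^2+\|v_t\|^2+(\beta+h)f(y_t)$. The total coefficient of $\|g_t\|^2$ is nonpositive, because $\frac32q(1+q^2)\ge2$ for $q\ge7/8$. With (9), there is an absolute constant $C_1$ such that
$$\mathbb EV_{t+1}\le\mathbb E\big(V_t-p\|v_t\|^2-h\mu\|x_t\|^2-hf(y_t)-hf(x_t)\big)+\frac{C_1}{mp}(\Pi_{t-1}+R_t).$$
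Since $V_t\le2\|x_t\|^2+3\|v_t\|^2+\frac{5h}pf(y_t)$, the first three subtracted terms sum to at least $\rho V_t$. By (8), the quantity $\Psi_t=\mathbb EV_t+\frac{4C_1}{mp^2}\Pi_{t-1}$ satisfies
$$\Psi_{t+1}\le(1-\rho)\Psi_t-h\,\mathbb Ef(x_t)+\frac{5C_1}{mp^2}R_t.$$
Take $c\le1/(60C_1)$. The bound on $G_t$ then gives
$$\Psi_{t+1}\le(1-\rho)\Psi_t+\frac{Ch^2(\zeta^2+p\sigma_L^2)}{mp^3}.$$
Unroll this, using $\|x_T\|^2\le2V_T$ and $2V_0\le(2+5hL/p)\|x_0\|^2\le\|x_0\|^2/p^2$.

For the stated $p$, we have $mp^3\ge8^{-4}/p$. So $hL=\Theta(1/p)$ and $1/\rho=\mathcal O(1/p+\kappa p)$, as claimed. ∎

### A.5 Proof of Theorem 4

The map $\phi$ is an increasing bijection from $[\mu,L]$ to $[\Lambda/\kappa_K,\Lambda]$. We can therefore realize $\Delta_t^i=-A(x_t-x_*)$ for any symmetric $A$ with spectrum in the latter interval.

**The bound $\kappa_K/m$.** Take $A=\lambda I$ and $x_*=0$, and let $x_0$ be the first basis vector. Let $y_t$ be the first coordinate of $x_t$. Sending a coordinate empties its memory. Hence, on every sample path, there are integers $\tau_i(t)\le t$ such that
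$$y_t=1-\frac{\eta\lambda}m\sum_{i=1}^m\sum_{s<\tau_i(t)}y_s.\tag{10}$$

Suppose $\eta\Lambda\ge2m$. Put $u=\lfloor\eta\Lambda/m\rfloor\ge2$ and choose $\lambda=um/\eta\in[\Lambda/2,\Lambda]$. By induction in (10), each $y_t$ is an integer congruent to $1$ modulo $u$. Then $|y_T|\ge1$, contrary to the hypothesis. Therefore
$$v:=\eta\Lambda/\kappa_K<2m/\kappa_K.$$

Induction in (10) also gives
$$|y_t-1|\le(1+|\eta\lambda|)^t-1.\tag{11}$$
Take $\lambda=\Lambda/\kappa_K$. If $vT\le2/5$, then $|y_T|\ge2-e^{2/5}>1/2$, again a contradiction. Thus $T\ge\kappa_K/(5m)$.

**The logarithm for oblivious sparsifiers.** Substitute $\eta\lambda=vw$. For each of the finitely many mask sequences, $y_T$ is a polynomial in $w$, and the probabilities of these sequences do not depend on $w$. Hence $\Psi(w)=\log\mathbb E|y_T(w)|^2$ is subharmonic on $\mathbb C$.

We have $\Psi(0)=0$, and the hypothesis gives $\Psi\le\log\epsilon$ on $[1,2]$. Inequality (11) holds for complex $w$ as well, so $\Psi\le6vT$ on $|w|=3$.

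Let $\theta\in(0,1)$ be the harmonic measure of the slit $[1,2]$, seen from $0$ in $\{|w|<3\}\setminus[1,2]$. It is an absolute constant. The two-constants theorem [19] bounds $\Psi(0)$ by the corresponding average of the boundary bounds:
$$0\le\theta\log\epsilon+6(1-\theta)vT.$$
Thus $T\ge\frac{\theta\kappa_K}{12m}\log(1/\epsilon)$.

**The bound $\sqrt{\kappa_K}$.** Let $q=(\sqrt{\kappa_K}-1)/(\sqrt{\kappa_K}+1)$. Let $M$ be tridiagonal with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-q)$, so that $0\preceq M\preceq4I$. Take
$$A=\frac\Lambda{\kappa_K}\Big(I+\frac{\kappa_K-1}4M\Big),\qquad x_*=(q,q^2,\dots,q^d),\qquad x_0=0.$$
Since $(1-q)^2/q=4/(\kappa_K-1)$, the vector $Ax_*$ is supported on the first coordinate. Masks cannot enlarge a support. By induction, $x_t$ and all $e_t^i$ are supported on the first $t$ coordinates. As $d\ge2T$,
$$\|x_T-x_*\|^2\ge\frac{q^{2T}-q^{2d}}{1-q^{2d}}\|x_*\|^2\ge\tfrac12q^{2T}\|x_*\|^2.$$
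So $q^{2T}\le2\epsilon\le\sqrt\epsilon$. Finally, $\log(1/q)\le7/\sqrt{\kappa_K}$ for $\kappa_K\ge2$, which gives $T\ge\frac1{28}\sqrt{\kappa_K}\log(1/\epsilon)$. Combining the three bounds proves the theorem. ∎
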